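# THE COST OF ESTIMATING A LINEAR APPROXIMATION TO AN IMPLICITLY DEFINED FUNCTION

Claude

*Autonomous unpublished manuscript*

Let $M$ be an unknown function on $R\times[0,1]^d$, and let $f(s)$ solve $M(f(s),s)=0$. Covariates $s_1,\dots,s_n$ arrive independently, with a density bounded away from $0$ and $\infty$. After each one, $x_i$ is chosen and $M(x_i,s_i)$ is observed once, with normal error. Suppose that $f$ has Hölder smoothness $r$, and that $M$ has smoothness $p\in[1,2]$ in $x$, with slope bounded away from $0$ and $\infty$. The slope need not be smooth in $s$. We wish to estimate the least squares approximation to $f$ in a given finite dimensional class, while holding the cost $E\sum M(x_i,s_i)^2$ below $n^b(\log n)^2$, where $d/(2r+d)\le b\le1$. The minimax root mean square error is shown to be $n^{-\kappa+o(1)}$, with
$$\kappa=\min\{1/2,\ r/d,\ r\min(p,1+b)/(2r+d)\}.$$
In particular, no procedure of nearly minimal cost is uniformly root-$n$ consistent. The exponent is attained by a recursion which learns a weight function, passing from fine scales to coarse ones.

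*AMS subject classifications.* Primary 62L20; secondary 62G20, 62C20.

*Key words and phrases.* Stochastic approximation, minimax lower bound, sequential design, process control.

## 1. Introduction

Consider a process whose mean output $M(x,s)$ depends on a setting $x$, which the experimenter chooses, and on a covariate $s$, which can only be measured. For instance, $x$ may be a dose and $s$ a description of the patient. The desired mean output is $0$, and $f(s)$ is the setting which produces it. Each covariate $s_i$ is drawn from a distribution $\mu$ and yields a single response $Y_i$ with mean $M(x_i,s_i)$.

Ruppert (1979, 1981) proposed to approximate $f$ by $\gamma'U$, where $U$ is a known $R^k$-valued function. His extension of the Robbins-Monro (1951) procedure, with gains of order $i^{-1}$, is
$$x_i=\beta_i'U(s_i),\qquad \beta_{i+1}=\beta_i-i^{-1}h(s_i)Y_iDU(s_i).\tag{1.1}$$
He obtained its asymptotic distribution, and he found the best weight function $h$ and matrix $D$ when $f$ is exactly of the form $\gamma'U$.

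When $f$ is not of this form, the point which (1.1) seeks depends on $h$ and on the shape of $M$. If $U=1$ and $M(x,s)=F(s)(x-f(s))$, that point is $\int hFf\,d\mu/\int hF\,d\mu$. To obtain the mean dose $\int f\,d\mu$ for every $f$, one needs $h$ proportional to the unknown function $1/F$. In the remarks after his Lemma 3.2, Ruppert (1981) suggested fixing a criterion of approximation and estimating the corresponding $h$ from the data.

We determine how well this can be done when the target is
$$\beta=\arg\min_\gamma\int(f-\gamma'U)^2d\mu .\tag{1.2}$$
This criterion depends on $M$ only through $f$. The criteria displayed by Ruppert involve the values of $M$ away from its zero set, and they are not treated here.

Suppose that $s$ is $d$-dimensional with a density bounded above and below, and that the errors are normal. Let $f$ have smoothness $r$, and let $M$ have smoothness $p\in[1,2]$ in $x$, with slope bounded above and below. As in Ruppert's model, no smoothness of the slope in $s$ is assumed. The minimax value of the cost $E\sum_{i\le n}M(x_i,s_i)^2$ is then $n^{d/(2r+d)}$, up to a logarithmic factor. We prove that if a cost of $n^b(\log n)^2$ is allowed, $d/(2r+d)\le b\le 1$, then the minimax error in estimating $\beta$ is $n^{-\kappa+o(1)}$, where
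$$\kappa=\min\Big\{\frac12,\ \frac rd,\ \frac{pr}{2r+d},\ \frac{(1+b)r}{2r+d}\Big\}\tag{1.3}$$
(cf. Theorem 3.1). The lower bound applies to every sequential design and every estimate (cf. Theorem 4.1).

Thus the rate $n^{-1/2}$ is unattainable if $\min(p-1,b)<d/(2r)$. If $\min(p-1,b)>d/(2r)$, it is attained by an asymptotically normal estimate (cf. Theorem 3.2). Since $d/(2r)>d/(2r+d)$, nearly optimal control and root-$n$ estimation are incompatible for every $r$ and $d$.

For a single root there is no such conflict. Lai and Robbins (1979) obtained logarithmic cost together with the best limiting variance. Yu, Banerjee and Ritov (2025) give recent results for roots and level sets when the experimenter chooses all of the inputs. Chen and Gao (2025) find minimax rates for integrals over level sets and contour sets, for passive designs and regression functions smooth in all arguments. A trade-off between regret and estimation is known for bandits (Simchi-Levi and Wang, 2023). There the target involves an action which an optimal controller would avoid, whereas (1.2) is a linear functional of the optimal rule itself. To my knowledge, neither the last term of (1.3) nor a procedure attaining (1.3) has been given before.

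Several ideas are borrowed. Priors with matching moments were used by Lepski, Nemirovski and Spokoiny (1999). They were applied to irregular propensities and design densities by Zeng, Balakrishnan, Han and Kennedy (2024) and by Aronow and Lopatto (2026). A threshold like $p>1+d/(2r)$ appears for smooth functionals in white noise in Ibragimov, Nemirovskii and Khas'minskii (1986). Perturbing two functions by correlated signs is a device of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). We extend these arguments to sequential designs, and we bound the resulting divergence by the cost.

For the upper bound, Hirshberg and Wager (2021) showed that weights need only solve their defining equation weakly, so that the ideal weight need not be smooth. Their equation can be evaluated from the covariates. Ours contains the unknown slope, which must be measured by perturbations that cause both cost and bias. We use one-measurement difference quotients, as in Spall (1997), within successive subspace corrections of the multigrid kind (Xu, 1992).

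## 2. Assumptions, notation, and the procedure

Let $S=[0,1]^d$, and fix $r>0$, $1\le p\le2$ and $\Lambda>1$. Put
$$a=r/d,\qquad b_0=1/(2a+1),\qquad \ell=\log n .$$
The Euclidean norm is $|\cdot|$. The norm and inner product of $L^2(S,ds)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A prime on a vector denotes transposition, and $\dot M=\partial M/\partial x$.

ASSUMPTIONS.

A1. $\mu$ has a density $\rho$ with $\Lambda^{-1}\le\rho\le\Lambda$.

A2. $M$ is measurable and is continuously differentiable in $x$. Also $\Lambda^{-1}\le\dot M\le\Lambda$, and $|\dot M(x,s)-\dot M(y,s)|\le\Lambda|x-y|^{p-1}$ for $x\ne y$.

A3. The root $f$ and its partial derivatives of order at most $\lceil r\rceil-1$ are bounded by $\Lambda$. Those of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r+1-\lceil r\rceil$ and constant $\Lambda$.

A4. $U$ is bounded, measurable and continuous almost everywhere, and $\int UU'ds$ is positive definite.

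A5. $Y_i=M(x_i,s_i)+\xi_i$. The $s_i$ are i.i.d. with law $\mu$. The $\xi_i$ are i.i.d. and independent of the covariates, with mean $0$, variance $\sigma^2>0$ and finite fourth moment.

Let $\mathscr M$ be the set of pairs $(M,\mu)$ satisfying A1–A3. Both members of the pair are unknown. With $G=\int UU'd\mu$ and $\theta=\int Uf\,d\mu$, the target is $\beta=G^{-1}\theta$. The eigenvalues of $G$ are at least some $\lambda_0>0$ which depends only on $U$ and $\Lambda$. Put $F(s)=\dot M(f(s),s)$.

A *procedure* chooses $x_i$ as a measurable function of $s_i$, the earlier data and an independent randomization. After $n$ observations it reports an estimate $\hat\beta$. It may depend on $n$ and on the constants above. Its *cost* and *risk* are
$$\sup_{\mathscr M}E\sum_{i=1}^nM(x_i,s_i)^2\qquad\text{and}\qquad\sup_{\mathscr M}(E|\hat\beta-\beta|^2)^{1/2}.$$
For $b_0\le b\le1$, let $R_n(b)$ be the infimum of the risk over procedures of cost at most $n^b\ell^2$.

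The letters $c$ and $C$ denote positive constants which do not depend on $n$ or $(M,\mu)$ and which may change from line to line. Throughout, $n$ is sufficiently large.

Let $K_0$ be the largest power of $2^d$ not exceeding $n^{b_0}$. Put $K_j=2^{dj}K_0$ and $\varepsilon_j=K_j^{-a}$, so that $\varepsilon_0^2\asymp K_0/n$. The *cubes of level* $j$ are the $K_j$ congruent dyadic cubes which partition $S$. Let $V_j$ consist of the functions which are polynomials of degree less than $r$ on each such cube. Let $\Pi_j$ be the orthogonal projection onto $V_j$. Its kernel $\Pi_j(s,t)$ vanishes unless $s$ and $t$ lie in the same cube of level $j$. By scaling and Taylor's theorem,
$$\|\Pi_j(\cdot,s)\|^2\le CK_j,\qquad \sup|f-\Pi_jf|\le C\varepsilon_j .\tag{2.1}$$

Our procedure has three stages.

*Stage* 1 uses $\lfloor n/\ell\rfloor$ observations and runs a recursion of type (1.1) in each cube $Q$ of level $0$. Let $P$ be a vector listing a basis of the polynomials of degree less than $r$, orthonormal for the uniform distribution on $Q$. Start at $\gamma_1=0$. At the $v$th visit to $Q$, with covariate $s$ and response $Y$, set
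$$x=\gamma_v'P(s),\qquad\gamma_{v+1}=\gamma_v-3\Lambda^3(v+v_0)^{-1}YP(s),\tag{2.2}$$
where $v_0$ is a large constant. Project the last iterate onto the ball of radius $\Lambda$, and let $\hat f$ be the corresponding polynomial on $Q$. Then $\hat f\in V_0$ and $|\hat f|\le C$.

*Stage* 2 learns the weights. Let $J$ be the largest integer such that
$$K_J\le\min\{n^{(1+b)/(2a+1)},\ n\ell^{-10}\},$$
and put
$$t_j=(K_j\ell^{10}/n)^{1/2},\quad q=\min\{1,\ n^b/(K_J\ell^{10})\},\quad \eta=\ell^4/n,\quad m=\lfloor n/\ell^2\rfloor.\tag{2.3}$$
Mark the cubes of level $0$ independently with probability $q$, and let $\chi$ be the indicator of the marked set. Take $J+1$ blocks of $m$ observations, labelled in the order $j=J,J-1,\dots,0$. Start with the $R^k$-valued function $h=0$. In block $j$, with independent symmetric signs $\zeta_i$, set
$$\begin{aligned}x_i&=\hat f(s_i)+\chi(s_i)\zeta_it_j,\\ h_i&=h_{i-1}+\eta\,\chi(s_i)\,\Pi_j(\cdot,s_i)\{U(s_i)-h_{i-1}(s_i)\zeta_iY_i/t_j\}.\end{aligned}\tag{2.4}$$
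Let $\hat h$ be the last iterate divided by $q$. If $p=1$, omit this stage and take $\hat h=0$.

*Stage* 3 uses the remaining $N$ observations, with $x_i=\hat f(s_i)$. Since $J\le C\ell$, we have $N/n\to1$. With sums taken over this stage, put
$$\hat\theta=N^{-1}\sum\{U(s_i)\hat f(s_i)-\hat h(s_i)Y_i\},\qquad\hat G=N^{-1}\sum U(s_i)U(s_i)'.\tag{2.5}$$
Report $\hat\beta=\hat G^{-1}\hat\theta$ if the eigenvalues of $\hat G$ are at least $\lambda_0/2$, and $\hat\beta=0$ otherwise.

REMARK. Small cubes receive few observations, so they need large perturbations, and these give biased slopes. The later blocks remove most of this bias at the coarse scales, where $\hat f-f$ is largest. Marking lowers the cost and raises the variance, but it adds no bias to $\hat\theta$.

## 3. Asymptotic properties of the estimates

THEOREM 3.1. *Suppose* A1–A5 *hold and the errors are normal. For $b_0\le b\le1$, and with $\kappa$ given by* (1.3),
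$$R_n(b)=n^{-\kappa+o(1)}.$$
*If the cost is unrestricted, the minimax risk has the same exponent as for $b=1$.*

The lower bound is proved in Section 4. The upper bound is part of the next theorem, which does not need normal errors.

THEOREM 3.2. *Suppose* A1–A5 *hold and $b_0\le b\le1$. The procedure of Section 2 has cost at most $Cn^b\ell$ and risk at most $\ell^Cn^{-\kappa}$. If $\min(p-1,b)>d/(2r)$, then its risk is at most $Cn^{-1/2}$, and for each $(M,\mu)$ in $\mathscr M$*
$$n^{1/2}(\hat\beta-\beta)\to_{\mathscr D}N(0,G^{-1}\Sigma G^{-1}),\qquad \Sigma=\int\{(f-\beta'U)^2+\sigma^2F^{-2}\}UU'd\mu .$$

Two lemmas are needed, one for each of the first two stages. Write $e=\hat f-f$.

LEMMA 3.1. *We have $E\int e^4ds\le C\ell^2\varepsilon_0^4$. The cost of Stage* 1 *is at most $CK_0\ell$.*

PROOF. Condition on the cubes of level $0$ into which the covariates fall. Those falling in $Q$ are then i.i.d., and their density relative to the uniform distribution on $Q$ lies in $[\Lambda^{-2},\Lambda^2]$. Let $\gamma^*$ be the coefficient vector of $\Pi_0f$ on $Q$, so that $|\gamma^*|\le\Lambda$. Put $y_v=\gamma_v-\gamma^*$ and $X=YP(s)$, and let $\alpha=3\Lambda^3/(v+v_0)$.

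By A2 and (2.1), $Y=\tilde F\cdot(y_v'P(s)+\Delta)+\xi$, where $\Lambda^{-1}\le\tilde F\le\Lambda$ and $|\Delta|\le C\varepsilon_0$. Hence, given the past, the mean of $y_v'X$ is at least
$$\Lambda^{-3}|y_v|^2-C\varepsilon_0|y_v|\ \ge\ \tfrac12\Lambda^{-3}|y_v|^2-C\varepsilon_0^2 ,$$
and the mean of $|X|^4$ is at most $C(1+|y_v|^4)$. Also
$$|y-\alpha X|^4\le|y|^4-4\alpha|y|^2y'X+8\alpha^2|y|^2|X|^2+3\alpha^4|X|^4 .$$
For $\alpha\le1$ it follows that
$$E|y_{v+1}|^4\le(1-2\Lambda^{-3}\alpha+C\alpha^2)E|y_v|^4+C\alpha(\varepsilon_0^2+\alpha)E|y_v|^2+C\alpha^4 .$$
The middle term is at most $\frac12\Lambda^{-3}\alpha E|y_v|^4+C\alpha(\varepsilon_0^4+\alpha^2)$. So, if $v_0$ is large and $t=v+v_0$,
$$E|y_{v+1}|^4\le(1-3/t)E|y_v|^4+Ct^{-1}(\varepsilon_0^4+t^{-2}).$$
Since $(1-2/t)t^{-2}\le(t+1)^{-2}$, induction gives
$$E|y_v|^4\le C(\varepsilon_0^4+v^{-2}).\tag{3.1}$$

The final projection does not increase $|y_v|$. The number $N_Q$ of visits to $Q$ is binomial with mean at least $cn/(K_0\ell)$. Therefore
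$$E(N_Q+1)^{-2}\le2(EN_Q)^{-2}\le C\ell^2\varepsilon_0^4,$$
which with (2.1) proves the first assertion. By (3.1), the $v$th visit costs at most $C(\varepsilon_0^2+v^{-1})$. The total is at most $C(n\varepsilon_0^2+K_0\ell)\le CK_0\ell$. □

Now let $p>1$. The coordinates of (2.4) evolve separately. We therefore fix one coordinate $w$ of $U$ and treat $h_i$ as real valued.

Different cubes of level $0$ also evolve separately. Thus $\hat h=\chi H/q$, where $H$ is the last iterate which the same $(s_i,\zeta_i,\xi_i)$ would give if every cube were marked. The pair $(\hat f,H)$ is independent of the marks.

Let $E_1$ denote expectation given Stage 1. Put $\bar H=E_1H$ and $\tau_j=t_j^{p-1}$, and define
$$D(s)=\rho(s)\dot M(\hat f(s),s),\qquad D_j(s)=\rho(s)\frac{M(\hat f(s)+t_j,s)-M(\hat f(s)-t_j,s)}{2t_j}.$$
These functions take values in $[\Lambda^{-2},\Lambda^2]$. By A2 and the geometric growth of $\tau_j$,
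$$\sup|D_j-D|\le C\tau_j,\qquad\sum_{i\le j}\tau_i\le C\tau_j,\qquad n^{-1}\le\tau_j\le1\quad(0\le j\le J).\tag{3.2}$$

LEMMA 3.2. *Let $Q$ be a cube of level $0$, let $0\le j\le J$, and let $g\in L^2$ be determined by Stage* 1. *Then*
$$\|1_Q\bar H\|^2\le C/K_0,\qquad\|\Pi_j(\rho w-D\bar H)\|\le C\tau_j,\tag{3.3}$$
$$E_1\|1_Q(H-\bar H)\|^2\le\frac{C}{\ell^2K_0},\qquad E_1\langle g,H-\bar H\rangle^2\le\frac{C\|g\|^2}{\ell^2K_0}.\tag{3.4}$$

PROOF. Take $\chi=1$, and put $X_i=w(s_i)-h_{i-1}(s_i)\zeta_iY_i/t_j$. Regard $D_j$ as a multiplication operator. In block $j$,
$$h_i=T_jh_{i-1}+\eta\Pi_j(\rho w)+\Xi_i,\qquad T_j=I-\eta\Pi_jD_j,\tag{3.5}$$
where $\Xi_i$ is $\eta\Pi_j(\cdot,s_i)X_i$ minus its conditional mean given the past. The operators $\Pi_j$ and $T_j$ commute with multiplication by $1_Q$.

*The operators.* Let $\|\cdot\|_j$ be the norm of $L^2(D_j\,ds)$. In that space $\Pi_jD_j$ is self-adjoint, and its quadratic form at $g$ is $\|\Pi_jD_jg\|^2\le\Lambda^2\|g\|_j^2$. Since $\eta\Lambda^2\le1$, $T_j$ is a contraction for $\|\cdot\|_j$.

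By (3.2), $\|g\|_{j-1}^2\le(1+C\tau_j)\|g\|_j^2$ and $\prod_j(1+C\tau_j)\le C$. Hence every product $\Phi$ of the operators belonging to consecutive steps satisfies
$$\|\Phi g\|\le C\|g\|.\tag{3.6}$$
On $V_j$, the operator $\Pi_jD_j$ is self-adjoint for the ordinary inner product, with spectrum in $[\Lambda^{-2},\Lambda^2]$. Because $m\eta\sim\ell^2$,
$$\|T_jg\|\le\|g\|,\qquad\|T_j^mg\|\le n^{-1}\|g\|\qquad(g\in V_j).\tag{3.7}$$

*The mean.* Let $\bar h_j$ be the value of $E_1h_i$ at the end of block $j$, so that $\bar h_0=\bar H$. Put $\bar h_{J+1}=0$. Let $u_j\in V_j$ solve
$$\Pi_jD_ju_j=\Pi_j(\rho w-D_j\bar h_{j+1}).$$
Then $\bar h_{j+1}+u_j$ is a fixed point of the mean recursion in block $j$. After $v$ steps of that block, the mean is therefore $\bar h_{j+1}+u_j-T_j^vu_j$. Put $A_j=\sum_{i\ge j}\|u_i\|$. By (3.7), the mean has norm at most $2A_j$ throughout block $j$, and
$$\|\Pi_j(\rho w-D_j\bar h_j)\|\le Cn^{-1}\|u_j\|.\tag{3.8}$$

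Clearly $A_J\le C\|w\|$. For $j<J$, the inclusion $V_j\subset V_{j+1}$, together with (3.2) and (3.8), gives
$$\|u_j\|\le C\|\Pi_{j+1}(\rho w-D_{j+1}\bar h_{j+1})\|+C\tau_{j+1}\|\bar h_{j+1}\|\le C\tau_{j+1}A_{j+1}.$$
Thus $A_j\le(1+C\tau_{j+1})A_{j+1}$, and so $A_0\le C\|w\|$. Applying this bound with $1_Qw$ in place of $w$, we find that
$$\|1_QE_1h_i\|^2\le C/K_0\qquad\text{at every step }i.\tag{3.9}$$
Moreover, $\|\bar H-\bar h_j\|\le2\sum_{i<j}\|u_i\|\le C\tau_j$. With (3.2) and (3.8), this proves (3.3).

*The fluctuations.* By (3.5), $h_i-E_1h_i=\sum_{v\le i}\Phi_{iv}\Xi_v$, where the $\Phi_{iv}$ are products as in (3.6). The summands are orthogonal under $E_1$. Let $j(i)$ be the block containing step $i$, and put
$$B_Q=\sum_i\eta^2K_{j(i)}E_1\{1_Q(s_i)X_i^2\},\qquad B_Q^*=\max_iE_1\|1_Q(h_i-E_1h_i)\|^2 .$$
Both are finite, and $B_Q^*\le CB_Q$ by (2.1) and (3.6).

Since $\hat f$ and $t_j$ are bounded, the conditional mean of $Y_i^2$ is bounded. So (3.9) gives
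$$E_1\{1_Q(s_i)X_i^2\}\le Ct_{j(i)}^{-2}(K_0^{-1}+B_Q^*).$$
There are at most $n$ steps, and $n\eta^2K_j/t_j^2=\ell^{-2}$. Hence $B_Q\le C\ell^{-2}(K_0^{-1}+B_Q^*)$. It follows that
$$B_Q+B_Q^*\le C\ell^{-2}/K_0 ,$$
which proves the first half of (3.4).

If $s_v\in Q$, then $\Phi_{iv}\Pi_{j(v)}(\cdot,s_v)$ is supported in $Q$ and has squared norm at most $CK_{j(v)}$. Orthogonality and the Schwarz inequality now give
$$E_1\langle g,H-\bar H\rangle^2\le C\sum_Q\|1_Qg\|^2B_Q .$$
This proves the second half. □

PROOF OF THEOREM 3.2. By Lemma 3.1, $E\|e\|^2\le C\ell\varepsilon_0^2$. The cost is therefore at most
$$C\Big(K_0\ell+nE\|e\|^2+qm\sum_{j\le J}t_j^2\Big)\le C(K_0\ell+qK_J\ell^8)\le Cn^b\ell .$$

When the eigenvalues of $\hat G$ are at least $\lambda_0/2$,
$$\hat\beta-\beta=\hat G^{-1}\{(\hat\theta-\theta)-(\hat G-G)\beta\}.$$
The complementary event has probability at most $C/n$ by Chebyshev's inequality, and $|\beta|\le C$. Hence
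$$E|\hat\beta-\beta|^2\le CE|\hat\theta-\theta|^2+C/n.$$
If $p=1$, then $E|\hat\theta-\theta|^2\le C(E\|e\|^2+n^{-1})$. This suffices, since in that case $\kappa=a/(2a+1)$.

Let $p>1$, and consider one coordinate. Put $z(s)=M(\hat f(s),s)$. By A2,
$$|z|\le\Lambda|e|,\qquad|\rho z-De|\le C|e|^p .$$
Given Stages 1 and 2, $\hat\theta$ is an average of i.i.d. terms. By Lemma 3.2, its expected conditional variance is at most
$$CN^{-1}(1+E\|\hat h\|^2)\le C/(nq).\tag{3.10}$$
Its conditional mean is $\theta+Z_1-Z_2-Z_3$, where
$$Z_1=\langle e,\rho w\rangle-\langle\rho z,\bar H\rangle,\qquad Z_2=\langle\rho z,H-\bar H\rangle,\qquad Z_3=\langle\rho z,(\chi/q-1)H\rangle .$$

Since $\|\bar H\|\le C$, $Z_1$ differs from $\langle e,\rho w-D\bar H\rangle$ by at most $C\|\,|e|^p\|$. Write
$$e=(\hat f-\Pi_0f)-\sum_{j=1}^J(\Pi_j-\Pi_{j-1})f-(f-\Pi_Jf).$$
The first term lies in $V_0$, and the $j$th summand lies in $V_j$. By (2.1) and (3.3),
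$$|Z_1|\le C\Big\{(\|e\|+\varepsilon_0)\tau_0+\sum_{j=1}^J\varepsilon_j\tau_j+\varepsilon_J+\|\,|e|^p\|\Big\}.$$
The sequence $\varepsilon_j\tau_j$ is geometric, so each of its terms is at most $\varepsilon_0\tau_0+\varepsilon_J$. Also $\tau_0\le C\ell^5\varepsilon_0^{p-1}$ and $J\le C\ell$. Since $2p\le4$, Lemma 3.1 gives
$$(EZ_1^2)^{1/2}\le C\ell^6(\varepsilon_0^p+\varepsilon_J).\tag{3.11}$$

Next, $E\|z\|^2/K_0\le C\ell/n$. By Lemma 3.2 and the independence of the marks,
$$EZ_2^2\le\frac C{n\ell},\qquad EZ_3^2=\frac{1-q}q\sum_QE\langle\rho z,1_QH\rangle^2\le\frac{C\ell(1-q)}{nq}.\tag{3.12}$$
Finally, the definitions of $K_0$, $J$ and $q$ give
$$\varepsilon_0^p\le Cn^{-pa/(2a+1)},\qquad\varepsilon_J\le C(n^{-(1+b)a/(2a+1)}+\ell^{10a}n^{-a}),$$
$$(nq)^{-1}\le n^{-1}+\ell^{10}n^{-2(1+b)a/(2a+1)} .$$
With (3.10)–(3.12), these bounds show that the risk is at most $\ell^Cn^{-\kappa}$.

Now suppose that $\min(p-1,b)>1/(2a)$. Then $a$, $pa/(2a+1)$ and $(1+b)a/(2a+1)$ all exceed $1/2$, so $EZ_1^2=o(n^{-1})$ uniformly on $\mathscr M$. Also $(1+b)/(2a+1)<b\le1$, so $q=1$, $Z_3=0$ and $\tau_J\to0$. The risk is therefore at most $Cn^{-1/2}$.

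For the limit law, fix $(M,\mu)$ and put $h^*=\rho w/D$. Since $\bar H\in V_J$, (3.3) gives
$$\|\Pi_Jh^*-\bar H\|\le C\|\Pi_JD(\Pi_Jh^*-\bar H)\|\le C(\tau_J+\|h^*-\Pi_Jh^*\|).$$
By A2, $\|h^*-w/F\|\le C\|e\|^{p-1}$. Also $\Pi_J(w/F)\to w/F$ in $L^2$, because $K_J\to\infty$. With (3.4), it follows that $\|H-w/F\|\to0$ in probability.

Return to vector notation, and evaluate all functions at $s_i$. Then
$$\hat\theta-\hat G\beta=N^{-1}\sum U\{f-\beta'U-\xi_i/F\}+N^{-1}\sum\{Ue-Hz-(H-U/F)\xi_i\}.$$
Given Stages 1 and 2, the second average has mean $Z_1-Z_2=o_P(n^{-1/2})$. Since $z$ is bounded, its conditional variance is at most
$$CN^{-1}(\|e\|^2+\|H-U/F\|^2)=o_P(n^{-1}).$$
The terms of the first average are i.i.d. with mean $0$ and covariance $\Sigma$. The central limit theorem and the convergence of $\hat G$ to $G$ finish the proof. □

## 4. Lower bounds

THEOREM 4.1. *Suppose* A1–A5 *hold and the errors are normal. Let $\delta>0$. There is a $c>0$ such that the following hold for all large $n$.*

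(i) *Every procedure has risk at least $cn^{-1/2}$.*

(ii) *Every procedure has risk at least $cn^{-a-\delta}$.*

(iii) *Every procedure has risk at least $cn^{-pa/(2a+1)-\delta}$.*

(iv) *If $b_0\le b\le1$ and $b<2a$, every procedure of cost at most $n^b\ell^2$ has risk at least $c(n^{1+b}\ell^5)^{-a/(2a+1)}$.*

In all of the examples, $\mu$ is the uniform distribution. Let $w$ now denote the first coordinate of $G^{-1}U$, so that the first coordinate of $\beta$ is $T=\int wf\,ds$. By A4, $w$ has a nonzero value at some interior point of continuity. After a change of sign if necessary, $w\ge c$ on a cube $S_0\subset S$.

For $K$ a $d$th power, divide $S_0$ into congruent cubes $Q_1,\dots,Q_K$. Fix a $C^\infty$ function $\varphi$, supported in the open unit cube, with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac14,\frac34]^d$. Let $\varphi_j$ be its rescaled copy on $Q_j$, and put
$$\varepsilon=c_1K^{-a}.$$
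Each root used below vanishes off $S_0$ and equals $\varepsilon\psi_j(\varphi_j)$ on $Q_j$. Here $\psi_j(0)=0$, and the first $\lceil r\rceil$ derivatives of $\psi_j$ are uniformly bounded on $[0,1]$. By scaling, all such roots satisfy A3 if $c_1\le\frac12$ is small enough.

Fix also a $C^\infty$ function $g$ with $g(x)=x$ on $[-1,1]$, whose derivative has compact support and values in $[0,1]$. The constant $c_2\le\frac12$ below is taken small enough that A2 holds.

The first lemma is the usual comparison of two priors.

LEMMA 4.1. *Fix a procedure and two priors on $\mathscr M$. Suppose that the two laws of the data are within $\frac14$ in total variation, that the prior means of $T$ differ by $\Gamma$, and that the prior variances of $T$ are $o(\Gamma^2)$. Then the risk is at least $\Gamma/8$.*

PROOF. Decide for the prior whose mean is nearer to the estimate $\hat T$. Under one of the priors, this decision is wrong with probability at least $\frac38$. By Chebyshev's inequality, under that prior $|\hat T-T|\ge\Gamma/4$ with probability at least $\frac14$. □

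For an integer $L\ge2$, give the point $i/L$ the mass $2^{1-L}\binom Li$, $0\le i\le L$. The masses with $L-i$ even form a probability measure $\pi_1$, and the others form a probability measure $\pi_0$. By the mean value theorem for differences, every smooth real function $A$ satisfies
$$\int A\,d(\pi_1-\pi_0)=2^{1-L}L^{-L}A^{(L)}(u^*)\quad\text{for some }u^*\in[0,1].\tag{4.1}$$
In particular, let $\psi(y)=y/(1+y)$. Since $L!\ge(L/3)^L$,
$$(-1)^{L+1}\int\psi(yu)\,d(\pi_1-\pi_0)(u)\ge(y/12)^L\qquad(0\le y\le1).\tag{4.2}$$

LEMMA 4.2. *Suppose that $M(x,s)=M_0(x)+u_j\Delta_j(x,s)$ for $s\in Q_j$, and that $M=M_0$ off $S_0$. Suppose also that*
$$|\Delta_j|\le\bar\Delta\le C,\qquad n\bar\Delta^2/K\le C,\qquad K\le Cn.$$
*Fix $\varrho>1$ and let $L=\lceil2\ell/\log\varrho\rceil$. Let $P_0$ and $P_1$ be the laws of the data when the $u_j$ are i.i.d. with law $\pi_0$ and $\pi_1$, respectively. Then the total variation distance between $P_0$ and $P_1$ tends to $0$, uniformly over procedures.*

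PROOF. Fix an event, an index $j$, and all of the parameters except $u_j$. Let $A(u)$ be the probability of the event when $u_j=u$. This is defined for every real $u$. The rule choosing the $x_i$ does not involve $u$. So the likelihood ratio of $u$ to $0$ is $\exp(uZ-u^2V/2)$, where
$$Z=\sigma^{-2}\sum\Delta_j(x_i,s_i)\{Y_i-M_0(x_i)\},\qquad V=\sigma^{-2}\sum\Delta_j(x_i,s_i)^2 .$$
The sums run over the $N_j$ visits to $Q_j$.

Since $V$ is bounded and $Z$ has all exponential moments, $A$ extends to an entire function. If $z$ has real part $u$ and imaginary part $v$, then
$$|\exp(zZ-z^2V/2)|=\exp(uZ-u^2V/2)\exp(v^2V/2).$$
Whatever the value of $u$, $N_j$ is binomial with mean at most $n/K$. So, for $|v|\le\varrho$,
$$|A(z)|\le E\exp\Big(\frac{\varrho^2\bar\Delta^2N_j}{2\sigma^2}\Big)\le\exp\Big[\frac nK\Big\{\exp\Big(\frac{\varrho^2\bar\Delta^2}{2\sigma^2}\Big)-1\Big\}\Big]\le C_\varrho .$$
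Cauchy's estimate gives $|A^{(L)}(u)|\le C_\varrho L!\,\varrho^{-L}$. By (4.1),
$$\Big|\int A\,d(\pi_1-\pi_0)\Big|\le C_\varrho\varrho^{-L}\le C_\varrho n^{-2}.$$
Now change the law of the $u_j$ from $\pi_0$ to $\pi_1$, one index at a time. The probability of the event changes by at most $KC_\varrho n^{-2}$ in all. □

PROOF OF THEOREM 4.1. (i) Take $K=1$, and compare $M=x$ with $M=x-\frac12\sigma n^{-1/2}\varphi_1(s)$. For any design, the Kullback-Leibler divergence is at most $\frac18$. Apply Pinsker's inequality and Lemma 4.1.

For (ii) and (iii) we may assume that $\delta$ is small. Choose $\varrho$ so large that $(c_2/12)^L\ge cn^{-\delta}$. In (ii)–(iv), the cubes are independent under each prior and $|f|\le2\varepsilon$. Hence the prior variances of $T$ are at most $C\varepsilon^2/K$.

(ii) Let $K$ be the least $d$th power which is at least $n$. Take $M_0(x)=x$, and on $Q_j$ put
$$M(x,s)=x+c_2u_j\{g(x)-\varepsilon\varphi_j(s)\}.$$
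The root is $f=\varepsilon\varphi_j\psi(c_2u_j)$, and Lemma 4.2 applies. By (4.2), $\Gamma\ge c\varepsilon n^{-\delta}$. The prior variances are $o(\Gamma^2)$ when $\delta<\frac12$. Since $\varepsilon\asymp n^{-a}$, Lemma 4.1 gives the result.

(iii) By (i), we may assume that $pa/(2a+1)+\delta<\frac12$. Let $K$ be the least $d$th power which is at least $n^{b_0}$. Then $n\varepsilon^2/K\le C$.

Extend $\psi$ from $[0,1]$ to a $C^\infty$ function of compact support, and put
$$\Psi(y)=y+c_2\varepsilon^p\psi(y/\varepsilon).$$
The derivative of $\Psi$ is within $Cc_2$ of $1$. Over a distance $t$, that derivative changes by at most
$$Cc_2\varepsilon^{p-1}\min(1,t/\varepsilon)\le Cc_2t^{p-1}.$$
So the inverse function $M_0=\Psi^{-1}$ satisfies A2. On $Q_j$ put
$$M(x,s)=M_0(x)-u_j\varepsilon\varphi_j(s),\qquad\text{so that}\quad f=\varepsilon u_j\varphi_j+c_2\varepsilon^p\psi(u_j\varphi_j).$$

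Lemma 4.2 applies with $\bar\Delta=\varepsilon$. By (4.1), the first term of $f$ has the same mean under both priors. By (4.2), the difference of the means of the second term has constant sign, and its modulus is at least $c_2\varepsilon^p12^{-L}$ where $\varphi_j=1$. Hence $\Gamma\ge c\varepsilon^pn^{-\delta}$. The prior variances are at most $C/n=o(\Gamma^2)$, and Lemma 4.1 applies.

(iv) Let $K$ be the least $d$th power which is at least $(n^{1+b}\ell^5)^{1/(2a+1)}$. Since $b<2a$, we have $K\le n$. Put $\vartheta=n\varepsilon^2\ell^2/K$. Then
$$\vartheta\le n^{-b}\ell^{-3},\qquad n\varepsilon^2\le n^{b_0}\le n^b.\tag{4.3}$$
Take $M=x$ off $S_0$. For signs $\lambda_j$ and $\nu_j$, put on $Q_j$
$$M(x,s)=x+c_2\lambda_jg(x)-\varepsilon\nu_j\varphi_j(s),\qquad\text{so that}\quad f=\frac{\varepsilon\nu_j\varphi_j}{1+c_2\lambda_j}.$$

Under prior $0$, all of the signs are independent and symmetric. Under prior $1$, the pairs $(\lambda_j,\nu_j)$ are independent, with probabilities $(1+\lambda_j\nu_j/2)/4$. The mean of $f$ on $Q_j$ is $0$ under the first prior and $-c_2\varepsilon\varphi_j/\{2(1-c_2^2)\}$ under the second. Thus $\Gamma\ge c\varepsilon$. By Lemma 4.1 and Pinsker's inequality, it remains to show that the divergence between the laws $P_0$ and $P_1$ of the data tends to $0$.

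Fix $j$. For each visit $i$ to $Q_j$, put
$$u_i=c_2g(x_i)/\sigma,\qquad v_i=-\varepsilon\varphi_j(s_i)/\sigma,\qquad y_i=(Y_i-x_i)/\sigma=\lambda_ju_i+\nu_jv_i+\xi_i/\sigma.$$
With sums over these visits, put
$$A=\sum u_iy_i,\quad Z=\sum v_iy_i,\quad W=\sum u_iv_i,\quad V_j^*=\sum u_i^2,\quad B=\sum v_i^2 .$$
As a function of the signs, the likelihood is proportional to a product over the cubes, with $j$th factor $\exp(\lambda_jA+\nu_jZ-\lambda_j\nu_jW)$. This is true for every sequential design. Under prior $0$, the pairs of signs are therefore independent given the data.

Let $m_j=E_0(\lambda_j\nu_j\mid\text{data})$. Then $dP_1/dP_0=\prod_j(1+m_j/2)$. Now $E_0m_j=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$. Hence
$$E_0\log(dP_0/dP_1)\le\tfrac14\sum_jE_0m_j^2 .\tag{4.4}$$
Summing over the four values of $(\lambda_j,\nu_j)$ gives
$$m_j=\frac{\tanh A\tanh Z-\tanh W}{1-\tanh A\tanh Z\tanh W}=\tanh\{\operatorname{artanh}(\tanh A\tanh Z)-W\}.$$
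Since $|\tanh|$ is subadditive,
$$|m_j|\le|\tanh A|\,|Z|+|W|.\tag{4.5}$$

Write
$$A=\lambda_jV_j^*+\nu_jW+A^\circ,\qquad Z=\lambda_jW+\nu_jB+Z^\circ,$$
where $A^\circ=\sum u_i\xi_i/\sigma$ and $Z^\circ=\sum v_i\xi_i/\sigma$. The sum $A^\circ$ is a martingale, so $E_0(A^\circ)^2=E_0V_j^*$. The $v_i$ depend only on the covariates, so $Z^\circ$ is $N(0,B)$ given the covariates.

Let $\Omega_j$ be the event that $N_j\le\ell n/K$ and $(Z^\circ)^2\le4\vartheta/\sigma^2$. Since $n/K\ge1$, Chernoff's bound shows that the first inequality fails with probability at most $(3/\ell)^{\ell}\le n^{-2}$. When it holds, $B\le\vartheta/(\sigma^2\ell)$. The normal tail bound then gives $P_0(\Omega_j^c)\le3n^{-2}$.

On $\Omega_j$ we have $W^2\le BV_j^*\le C\vartheta V_j^*$ and $(Z^\circ)^2+B^2\le C\vartheta$. On the same event,
$$\tanh^2A\le3\{(A^\circ)^2+\min(V_j^*,1)^2+W^2\}\le C\{(A^\circ)^2+V_j^*\}.$$
By (4.5), therefore,
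$$m_j^2\le6\{(Z^\circ)^2+B^2\}\tanh^2A+8W^2\le C\vartheta\{(A^\circ)^2+V_j^*\}\qquad\text{on }\Omega_j.$$
It follows that
$$E_0m_j^2\le C\vartheta E_0V_j^*+3n^{-2}.\tag{4.6}$$

The cost enters here. Since $|g(x)|\le|x|\le\Lambda|M(x,s)|+2\varepsilon$,
$$\sum_jE_0V_j^*\le C\Big\{E_0\sum_{i=1}^nM(x_i,s_i)^2+n\varepsilon^2\Big\}\le Cn^b\ell^2 .$$
By (4.3), (4.4) and (4.6), the divergence is at most $C/\ell+3/n$. □

PROOF OF THEOREM 3.1. Theorem 3.2 gives the upper bound. Parts (i)–(iv) of Theorem 4.1 give the four terms of (1.3). If $b\ge2a$, the fourth term is at least $a$, and (iv) is not needed. If $b=1$, the fourth term is at least the third, and (i)–(iii) make no assumption about the cost. □

REMARKS. (1) Costs of smaller order than $n^{b_0}$ are impossible, by Assouad's standard argument. Take $K$ as in (iii), and put $M=x-\varepsilon\nu_j\varphi_j$ on $Q_j$, with independent symmetric signs. Changing one sign changes the law of the data by a divergence of at most $2n\varepsilon^2/(K\sigma^2)$, which is below $\frac18$ when $c_1$ is small. So, given $s_i$ with $\varphi_j(s_i)=1$, we have $|x_i-f(s_i)|\ge\varepsilon$ with probability at least $\frac38$. The cost is then at least $cn\varepsilon^2\asymp n^{b_0}$.

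(2) The examples for (i), (ii) and (iv) are infinitely differentiable in $x$, and they are linear for $|x|\le1$. When $p=2$, they give the whole lower bound. Bounds on finitely many further derivatives in $x$ would therefore leave the exponent as it is for $p=2$. Knowledge of $\mu$ does not help either, since $\mu$ is uniform in every example.

## 5. Numerical values of the exponent

Table 1 evaluates (1.3) for $p=2$.

TABLE 1

*The exponent $\kappa$ at nearly minimal cost and at unrestricted cost.*

| $r$ | $d$ | $b_0$ | $\kappa$ at $b=b_0$ | $\kappa$ at $b=1$ | least $b$ giving the best $\kappa$ |
|---|---|---|---|---|---|
| 2 | 1 | 1/5 | 12/25 | 1/2 | 1/4 |
| 1 | 1 | 1/3 | 4/9 | 1/2 | 1/2 |
| 1 | 2 | 1/2 | 3/8 | 1/2 | 1 |
| 1 | 3 | 3/5 | 8/25 | 1/3 | 2/3 |

(1) At $b=b_0$, the last term of (1.3) equals $\frac12-\frac12(2a+1)^{-2}$. The loss caused by nearly optimal control is thus small when $f$ is very smooth, but it never vanishes.

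(2) Suppose that the correct dose is a Lipschitz function of one covariate. Control alone costs about $n^{1/3}$, and at that cost the mean dose can be estimated to within about $n^{-4/9}$. The exponent $\frac12$ requires a cost of about $n^{1/2}$. With two covariates it requires a cost of $n^{1-o(1)}$, and with three it cannot be reached at any cost.

(3) Theorem 3.1 leaves the factor $n^{o(1)}$ undetermined. In particular, it does not decide whether the exact rate $n^{-1/2}$ is attainable when $\min(p-1,b)=d/(2r)$.

## REFERENCES

ARONOW, P. M., and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

CHEN, X., and GAO, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

HIRSHBERG, D. A., and WAGER, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49** 3206–3227.

IBRAGIMOV, I. A., NEMIROVSKII, A. S., and KHAS'MINSKII, R. Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.* **31** 391–406.

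LAI, T. L., and ROBBINS, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* **7** 1196–1221.

LEPSKI, O., NEMIROVSKI, A., and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

ROBBINS, H., and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

ROBINS, J., TCHETGEN TCHETGEN, E., LI, L., and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3** 1305–1321.

RUPPERT, D. (1979). A new dynamic stochastic approximation procedure. *Ann. Statist.* **7** 1179–1195.

RUPPERT, D. (1981). Stochastic approximation of an implicitly defined function. *Ann. Statist.* **9** 555–566.

SIMCHI-LEVI, D., and WANG, C. (2023). Multi-armed bandit experimental design: online decision-making and adaptive inference. *Proc. 26th Internat. Conf. Artificial Intelligence and Statistics.*

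SPALL, J. C. (1997). A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica* **33** 109–112.

XU, J. (1992). Iterative methods by space decomposition and subspace correction. *SIAM Rev.* **34** 581–613.

YU, Y., BANERJEE, M., and RITOV, Y. (2025). The root finding problem revisited: beyond the Robbins-Monro procedure. arXiv:2508.17591.

ZENG, Z., BALAKRISHNAN, S., HAN, Y., and KENNEDY, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
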